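\documentclass[11pt,final,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Dl}{D_{\rm lin}}
\newcommand{\Ds}{D_{\rm sym}}
\newcommand{\Orth}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Vector State Estimation Near the Symmetric Gaussian Sensor Network: Block Analog Forwarding Is Optimal, and the Optimum Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies estimation of a Gaussian vector state by sensors which share a coherent multi-access channel under a sum power constraint. The state, measurements and channel have the same dimension, and codes may have any block length. We consider networks in a small neighbourhood of a symmetric network with an i.i.d.\ state, the radius being independent of the dimension. For two or more sensors, we prove that analog forwarding of blocks of measurements is exactly optimal among all codes throughout such a neighbourhood. We then prove that with two sensors, and with the dimension part of the input, no algorithm computes the optimal error to a prescribed accuracy, however small the neighbourhood. The corresponding problem at block length one is NP-hard. For $M$ sensors of three types, the constant in the $1/M$ decay of the optimal error is also uncomputable, when the dimension and the sum power are part of the input.
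\end{abstract}

\begin{IEEEkeywords}
Analog forwarding, computability, distributed estimation, joint source-channel coding, power allocation
\end{IEEEkeywords}

\section{Introduction}
In a wireless sensor network, noisy measurements of a common state must reach a fusion center using little power. A simple method is analog amplify and forward, where each sensor transmits a linear function of its measurements and the channel adds the signals coherently. Two questions have guided work on this method: whether any code can do better, and how the amplification factors should be chosen.

On the first question, analog forwarding attains the optimal $1/M$ scaling in the number of sensors $M$ for an i.i.d.\ scalar Gaussian source \cite{GV}, and Gastpar proved that it is exactly optimal in the symmetric network \cite{Gastpar}. Further exact results include \cite{LT} for a bivariate source below a signal-to-noise threshold, and \cite{Tian} for sources and channels satisfying matching conditions. In each of these a symbol-by-symbol scheme meets an explicit converse bound.

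On the second question, optimal gains for scalar sources are found in \cite{Xiao}, and for scalar linear systems by Leong, Dey and Evans \cite{LDE}, see also \cite{JCS}. The vector case has resisted solution. It is treated by relaxation in \cite{Xiao}, and a related problem with orthogonal channels is NP-hard \cite{LGZ}. Section VI of \cite{LDE} poses the multi-access problem with vector states and matrix channel gains. It reports that no convex reformulation is apparent and that the asymptotic analysis is difficult, and leaves both for further study.

In this paper we address both questions for that vector model. Near the symmetric network no code does better than analog forwarding, provided that the amplification matrices may act on blocks of measurements. The resulting power allocation problem, however, cannot be solved by any algorithm.

Undecidability is known for network coding \cite{Li}. The closest result is the recent proof that the capacity of Gaussian networks is uncomputable \cite{GNC}. Like ours, it starts from the theorem MIP$^*$=RE \cite{JNVWY}. It encodes projections as the signal subspaces of senders whose independent messages must avoid each other at different receivers. Our network has one hop, one receiver and no messages, and the capacity region of its channel is given by a convex program. The difficulty comes from the joint source-channel problem, through a rigidity property of analog forwarding.

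{\em Summary of Contributions}:\\
All results concern real Gaussian models with static known channels and no feedback, in which the state, the measurements and the channel have a common dimension $m$.
\begin{itemize}
\item For every $M\geq 2$, sensor noise level and power, linear block codes are exactly optimal in a neighbourhood of the symmetric network whose radius does not depend on $m$ (Theorem \ref{thm_lin}). The system, observation, sensor noise and channel matrices may all be perturbed, so weak dynamics are included. No matching condition is needed.
\item With two sensors and unrestricted $m$, the optimal error is uncomputable in every such neighbourhood (Theorem \ref{thm_unc}). In particular, no effectively enumerable family of converse bounds or convex relaxations is tight there.
\item The per time step problem of \cite[Sec.~VI]{LDE} is NP-hard, already for two nearly identical sensors (Theorem \ref{thm_np}).
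\item With three types of sensors, and with $m$ and the sum power as inputs, the constant in the $1/M$ law is uncomputable (Theorem \ref{thm_asym}).
\end{itemize}

Section \ref{sec_model} gives the model. Optimality of analog forwarding is treated in Section \ref{sec_lin}, power allocation in Section \ref{sec_alloc}, and large networks in Section \ref{sec_asym}. The longer proofs are in the Appendix.

\section{Models and preliminaries}
\label{sec_model}
\subsection{Multi-access scheme}
Let $i$ index sensors and $k$ index time. The state, measurements and received signal are
$$x_{k+1}=Ax_k+w_k,\qquad y_{i,k}=C_ix_k+v_{i,k},\qquad z_k=\sum_{i=1}^M H_iu_{i,k}+n_k .$$
All vectors lie in $\mathbb{R}^m$. The noises $w_k$, $v_{i,k}$, $n_k$ are independent zero-mean Gaussians with covariances $Q$, $R_i$, $I$. The matrix $A$ is stable, the state is stationary, and each $H_i$ is invertible.

\subsection{Codes and transmit powers}
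Fix a block length $d$ and put $p=md$. Dropping the time index denotes stacking $d$ consecutive vectors, and an $m\times m$ matrix $X$ acts on such stacks as $X\otimes I_d$. We write $\tau(X)=\Tr(X)/p$ and $\|X\|_2^2=\tau(X^TX)$, while $\|X\|$ is the operator norm. For a random vector, $\|u\|_2^2=\E|u|^2/p$. The group of $p\times p$ orthogonal matrices is $\Orth(p)$.

In a \emph{code} of length $d$, each $u_i$ is an arbitrary square integrable function of $y_i$, taken without loss to have mean zero. We describe the code by the signals $f_i=H_iu_i$. Its error and sum power per component are
$$D(f)=\|x-\E[x|z]\|_2^2,\qquad \gamma(f)=\sum_{i=1}^M\|H_i^{-1}f_i\|_2^2 .$$
Every code has a unique decomposition
\begin{equation}
\label{decomp}
f_i=\alpha_iy_i+r_i,\qquad \E[r_iy_i^T]=0 .
\end{equation}
We call $\nu(f)=\sum_i\|r_i\|_2^2$ its nonlinear energy. The code is \emph{linear}, or a block analog forwarding scheme, if $\nu(f)=0$.

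Let $D^*(\gamma)$ be the infimum of $D(f)$ over all codes of all lengths with $\gamma(f)\leq\gamma$. Let $\Dl(\gamma)$ be the infimum over linear codes of all lengths, and $D_1(\gamma)$ the infimum over linear codes of length one. By time sharing, $\Dl$ is convex.

\subsection{The symmetric network}
The symmetric network has $A=0$, $Q=C_i=H_i=I$ and $R_i=\sigma^2I$. Define
$$\rho=\frac{1}{1+\sigma^2},\qquad g_1=1+(M-1)\rho,\qquad g_2=1+(M-1)\rho^2,\qquad t_0=\frac{M}{M+\sigma^2}.$$
By Gastpar's theorem \cite{Gastpar}, in this network
$$D^*(\gamma)=D_1(\gamma)=\Ds(\gamma)\equiv 1-t_0+\frac{t_0}{1+g_1\gamma}.$$
We fix a nominal power $\gamma_0>0$ and put $\lambda_0=-\Ds'(\gamma_0)=t_0g_1/(1+g_1\gamma_0)^2$.

A network is \emph{$\delta$-close} if each of $A,Q,C_i,R_i,H_i$ is within $\delta$ of its symmetric value in operator norm. It is \emph{rational} if these matrices have rational entries. The positive constants $c,c'$, which may change from line to line, and the constants in $O(\cdot)$ depend only on $M,\sigma^2,\gamma_0$. They never depend on $m$ or $d$. For matrices, $O(\cdot)$ refers to the operator norm. In a $\delta$-close network with $\delta$ small, the covariance of $(x,y_1,\dots,y_M)$ differs from its symmetric value by $O(\delta)$ for every $d$.

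\subsection{Two standard facts}
Let $\xi,\xi'$ be jointly Gaussian vectors with largest canonical correlation $\varrho$, and let $r(\xi)$ be orthogonal to all affine functions of $\xi$. Conditioning on $\xi'$ maps Hermite polynomials of degree $j$ to Hermite polynomials of degree $j$, with norm at most $\varrho^j$. Hence $r$ is orthogonal to all affine functions of $\xi'$, and
\begin{equation}
\label{hermite}
\|\E[r|\xi']\|_2\leq\varrho^2\|r\|_2 .
\end{equation}
This refines the maximal correlation bound used in \cite{Gastpar,LT}. Secondly, if $X\succeq Y\succeq0$ then $X^{1/2}\succeq Y^{1/2}$, so
\begin{equation}
\label{sqrt}
\|X^{1/2}-Y^{1/2}\|_2^2\leq\tau\big((X^{1/2}-Y^{1/2})(X^{1/2}+Y^{1/2})\big)=\tau(X-Y).
\end{equation}

\section{Optimality of analog forwarding}
\label{sec_lin}
\begin{theorem}
\label{thm_lin}
Fix $M\geq2$, $\sigma^2>0$ and $\gamma_0>0$. There is a $\delta>0$ such that, for every $m$, every $\delta$-close network and every $\gamma$ with $|\gamma-\gamma_0|\leq\delta$,
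$$D^*(\gamma)=\Dl(\gamma).$$
\end{theorem}

The reason is that linear signals can add with coherent gain $g_1$, whereas nonlinear signals have gain at most $g_2<g_1$. A small asymmetry cannot pay for this loss. We prove a quantitative form of this for the cost $J_\lambda(f)=D(f)+\lambda\gamma(f)$. Let $J^*_\lambda$ be the infimum of $J_\lambda$ over linear codes of all lengths.

\begin{lemma}
\label{lem_lin}
There is a $\delta>0$ such that, in every $\delta$-close network and for $|\lambda-\lambda_0|\leq\delta$, every code $f$ and its linear part $\alpha$ satisfy
$$J_\lambda(f)\geq J_\lambda^*+c\,\nu(f),\qquad J_\lambda(\alpha)\leq J_\lambda(f)+c'\nu(f).$$
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm_lin}]
Fix the matrices $\alpha_i$ and a linear estimator. Passing from the symmetric network to a $\delta$-close one changes both the power and the error by factors $1+O(\delta)$, because the covariance of $(x,y_1,\dots,y_M,n)$ changes by such a factor in the semidefinite order. So $\Dl\to\Ds$ near $\gamma_0$ as $\delta\to0$, uniformly over networks and dimensions.

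The function $\Dl$ is convex and $\Ds$ is smooth. For small $\delta$, any subgradient $-\lambda$ of $\Dl$ at $\gamma$ is therefore in the range covered by Lemma \ref{lem_lin}. For this $\lambda$ we have $J^*_\lambda=\Dl(\gamma)+\lambda\gamma$. Every code with $\gamma(f)\leq\gamma$ then has $D(f)\geq J_\lambda^*-\lambda\gamma=\Dl(\gamma)$.
\end{IEEEproof}

\section{Optimal power allocation}
\label{sec_alloc}
Theorem \ref{thm_lin} reduces the coding problem to a choice of amplification matrices. We now show that the value of the best choice cannot be computed. Throughout this section $M=2$.

\begin{theorem}
\label{thm_unc}
Fix any $\sigma^2,\gamma_0,\delta>0$. Consider inputs consisting of a rational $\delta$-close two-sensor network with $A=0$, of any dimension $m$, and rationals $\gamma,D$ with $|\gamma-\gamma_0|\leq\delta$. No algorithm halts on exactly those inputs for which $D^*(\gamma)>D$. In particular, no algorithm approximates $D^*(\gamma)$ to a prescribed accuracy. The same holds for $\Dl(\gamma)$.
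\end{theorem}

\begin{theorem}
\label{thm_np}
For the same networks and powers, it is NP-hard to approximate $D_1(\gamma)$ to within an additive error that is inverse polynomial in $m$.
\end{theorem}

The proofs have three steps. We construct networks whose optimal codes are unique up to a rotation $U$ of the block. We then perturb the channel so that the power depends on $U$. Finally we show that the minimization over $U$ is undecidable.

\subsection{Networks with prescribed optimal signals}
In the spirit of \cite{GRV,Tian}, we choose the scheme first and fit the network to it. Put
$$a_0=\sqrt{\rho\gamma_0/2},\qquad \ell_0=\frac{2a_0}{1+g_1\gamma_0},\qquad \theta=2\rho+\frac{2}{\gamma_0}.$$
Here $a_0$ and $\ell_0$ are the optimal amplification and estimator gains in the symmetric network, and $\ell_0^2=\lambda_0\gamma_0$. Given symmetric matrices $K_1,K_2$ near $(\gamma_0/2)I$, which need not commute, define
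\begin{equation}
\label{family}
\begin{gathered}
W=K_1+K_2,\qquad \Omega=I+W^{-1},\qquad Y=\theta W^{-1}-2W^{-2},\qquad K_{12}=K_1YK_2,\\
S_1=\Omega K_1+K_{12}^T,\qquad S_2=\Omega K_2+K_{12},\qquad \tilde Q=S_2K_{12}^{-1}S_1^T,\qquad L=(\lambda_0W)^{1/2}.
\end{gathered}
\end{equation}
The network has $A=0$, $H_i=I$ and
\begin{equation}
\label{network}
Q=L\tilde QL,\qquad C_i=a_0^{-1}S_i^T\tilde Q^{-1}L^{-1},\qquad R_i=a_0^{-2}\big(K_i-S_i^T\tilde Q^{-1}S_i\big).
\end{equation}
Let $s_i=a_0y_i$, which has covariance $K_i$. The codes $f_i=Us_i$ with $U\in\Orth(md)$ all have power $\tau(W)$. They also share the same error, which we call $D_0$.

\begin{lemma}
\label{lem_rigid}
If $\max_i\|K_i-(\gamma_0/2)I\|\leq\epsilon$ with $\epsilon$ small enough, independently of $m$, then (\ref{network}) defines an $O(\epsilon)$-close network. For every code $f$ of length $d$ in this network, there is a $U\in\Orth(md)$ with
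$$\sum_{i=1}^2\|f_i-Us_i\|_2^2\leq c\,\big[J_{\lambda_0}(f)-D_0-\lambda_0\tau(W)\big].$$
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\subsection{Unequal channel gains}
Now replace the channel gains by $H_i=(I+\eta E_i)^{-1}$, where $\eta>0$ and the $E_i$ are symmetric with $\|E_i\|\leq1$. Define
\begin{equation}
\label{Psi}
\Psi(U)=\sum_i\tau(E_iUK_iU^T).
\end{equation}

\begin{lemma}
\label{lem_pert}
Let $\eta$ be below a small constant. Fix $d$ and a real number $\psi$, and put $\gamma_\eta=(1+\eta^2)\tau(W)+2\eta\psi$.

1) If $\Psi(U)\leq\psi$ for some $U\in\Orth(md)$, then some linear code of length $d$ has power at most $\gamma_\eta$ and error $D_0$.

2) If $\Psi(U)\geq\psi+w$ for all $U\in\Orth(md)$, then every code of length $d$ with power at most $\gamma_\eta$ has error at least $D_0+2\lambda_0\eta w-c\eta^2$.
\end{lemma}
\begin{IEEEproof}
Keeping the signals $f_i$ fixed keeps the error fixed. With $q(f)=\sum_i\E[f_i^TE_if_i]/p$, the power in the new channel is
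\begin{equation}
\label{power}
\gamma(f)=\sum_i\|f_i\|_2^2+2\eta q(f)+\eta^2\sum_i\|E_if_i\|_2^2 .
\end{equation}
The code $f_i=Us_i$ has $q(f)=\Psi(U)$, which gives 1).

For 2), put $\varepsilon^2=D(f)+\lambda_0\sum_i\|f_i\|_2^2-D_0-\lambda_0\tau(W)$. By Lemma \ref{lem_rigid} this is nonnegative, and $q(f)\geq\Psi(U)-c(\varepsilon+\varepsilon^2)$ for some $U$. Hence
$$D(f)+\lambda_0\gamma_\eta\geq D_0+\lambda_0\tau(W)+2\lambda_0\eta(\psi+w)+\varepsilon^2-c\eta(\varepsilon+\varepsilon^2).$$
For small $\eta$ the last two terms sum to at least $-c'\eta^2$.
\end{IEEEproof}

\subsection{An undecidable matrix problem}
Minimizing (\ref{Psi}) is an optimal coupling problem for matrix tuples. Its connection with MIP$^*$=RE was observed in \cite{GJNS} for long tuples, and uncomputability of general trace optimization is shown in \cite{GH}. We need a version involving only pairs. We start from the synchronous form of MIP$^*$=RE.

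\begin{theorem}[{\cite{JNVWY}, \cite[Theorem 1.1]{BCV}}]
\label{thm_mip}
From a Turing machine one can compute finite sets $\mathcal{Q},\mathcal{A}$ and a set $\mathcal{P}$ of pairs of elements of $\mathcal{Q}\times\mathcal{A}$ with the following property. Call a family of complex orthogonal projections $P_{qa}$, of any finite size $d$, a strategy if $\sum_aP_{qa}=I$ for each $q$. Define its loss as $\sum_{(s,s')\in\mathcal{P}}\Tr(P_sP_{s'})/d$. If the machine halts, some strategy has loss $0$. Otherwise every strategy has loss at least $1/2$.
\end{theorem}

Here $\mathcal{P}$ lists the rejected answers to those pairs of questions which the game asks with positive probability.

Let $m=kr$, and let $\one$ be the $m\times r$ matrix formed by stacking $k$ copies of $I_r$. Let $W=\diag(w_1,\dots,w_k)\otimes I_r$ with distinct $w_j$. For a matrix $B$ with $m$ columns, put
\begin{equation}
\label{Phi}
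\Phi(U)=\|WU-UW\|_2^2+\|BU\one\|_2^2,\qquad U\in\Orth(md).
\end{equation}
The first term vanishes when $U$ is block diagonal. The second then imposes linear equations on its diagonal blocks.

\begin{lemma}
\label{lem_matrix}
Let $r=2$. From a Turing machine one can compute $k$ and a rational matrix $B$ such that the following holds for any distinct $w_j$. If the machine halts, $\Phi(U)=0$ for some $d$ and $U$. Otherwise $\inf_{d,U}\Phi(U)>0$.
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

To put $\Phi$ in the form (\ref{Psi}), take a small rational constant $\epsilon_0$, let $\epsilon=\epsilon_0/k$, and set
\begin{equation}
\label{embed}
w_j=\gamma_0(1+\epsilon j)^2,\qquad K_{1,2}=\frac W2\pm\epsilon\one\one^T,\qquad E_{1,2}=\chi\Big(-2W\pm\frac{B^TB}{2\epsilon}\Big).
\end{equation}
The rational $\chi>0$ is chosen so that $\|E_i\|\leq1$. Then $K_i=(\gamma_0/2)I+O(\epsilon_0)$, and expanding the squares in (\ref{Phi}) gives
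\begin{equation}
\label{PsiPhi}
\Psi(U)=\psi+\chi\Phi(U),\qquad \psi\equiv-2\chi\tau(W^2).
\end{equation}
Also $|\psi|\leq\tau(W)$, because $E_1+E_2=-4\chi W$ has norm at most $2$.

\subsection{Proofs of Theorems \ref{thm_unc} and \ref{thm_np}}
After moving $\sigma^2$ and $\gamma_0$ slightly and reducing $\delta$, we may assume that $\sigma^2$ and $a_0$ are rational. Then $\gamma_0$, $\ell_0$ and $\theta$ are rational. With (\ref{embed}), so is $L=\ell_0\diag(1+\epsilon j)\otimes I_r$. For rational $\eta$, the network of Lemma \ref{lem_pert} and the numbers $\gamma_\eta,D_0$ are thus rational, and can be computed in polynomial time from $B,\chi,\eta$. For small $\epsilon_0$ and $\eta$, the network is $\delta$-close and $|\gamma_\eta-\gamma_0|\leq\delta$.

\begin{IEEEproof}[Proof of Theorem \ref{thm_unc}]
Take $B$ from Lemma \ref{lem_matrix}, and use (\ref{PsiPhi}) in Lemma \ref{lem_pert}. If the machine halts, then $D^*(\gamma_\eta)\leq\Dl(\gamma_\eta)\leq D_0$ for every admissible $\eta$. If it does not, part 2) applies with one $w>0$ for all $d$. Then $\Dl(\gamma_\eta)\geq D^*(\gamma_\eta)>D_0$ for all sufficiently small $\eta$.

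Suppose that an algorithm as in the theorem exists. Run it in parallel on all admissible $\eta$ of the form $1/j$, with $D=D_0$. Some run stops exactly when the machine does not halt. This would make the set of non-halting machines recursively enumerable, which it is not. An approximation algorithm, run at increasing accuracy, would supply such an algorithm.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm_np}]
It is NP-complete to decide whether a family of triples admits a set which meets each triple exactly once \cite{Schaefer}. Introduce a sign $b_j$ for each element, and a reference sign $b_0$. The condition for a triple is $b_h+b_j+b_l=b_0$. The problem thus asks whether $Bb=0$ for some $b\in\{\pm1\}^k$, where $B$ is an integer matrix with $1\leq\|B\|\leq{\rm poly}(k)$.

Take $r=d=1$. A solution $b$ gives $\Phi(\diag(b))=0$. Suppose there is none. For $U\in\Orth(k)$, let $\omega$ be the Frobenius norm of its off-diagonal part and let $b$ hold the signs of its diagonal entries. Since $\sum_j(1-|U_{jj}|)\leq\omega^2$, we have $|U\one-b|\leq\sqrt k\,\omega+\omega^2$. As $|Bb|\geq1$, either $\omega\geq1/(4\sqrt k\|B\|)$ or $|BU\one|\geq1/2$. The $w_j$ are at least $2\gamma_0\epsilon$ apart, so in both cases $\Phi(U)\geq1/{\rm poly}(k)$.

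We can take $\chi$, and hence $w$ in Lemma \ref{lem_pert}, to be inverse polynomial in $k$. Choosing $\eta$ to be a small multiple of $w$ separates the two cases by $c\,w^2$.
\end{IEEEproof}

\subsection{Remarks}
1) Take $A=aI$ with $0<|a|<1$, process noise covariance $(1-a^2)Q$, and a Kalman filter started from the stationary prior. The trace of its next prediction error covariance is $a^2mD(f)+(1-a^2)\Tr Q$. So Theorem \ref{thm_np} applies to the per time step problem of \cite[Sec.~VI]{LDE}.

2) For fixed $d$, the best linear code solves a semialgebraic problem, whose value is computable. By Theorems \ref{thm_lin} and \ref{thm_unc}, linear codes approach $D^*$ near the symmetric network, but no computable function of the input and the accuracy bounds the length they need.

3) Two sensors is the least number for which Theorem \ref{thm_unc} can hold. With one sensor and $A=0$, source-channel separation gives $D^*$ by water-filling.

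4) Theorem \ref{thm_unc} uses unbounded dimension and unbounded delay, and its gap depends on the instance. It makes no claim for fixed $m$, for fixed delay, or for approximation within a fixed factor.

\section{Asymptotic behaviour}
\label{sec_asym}
Let $A=0$ and $Q=C_i=I$. Suppose there are three types of sensors, with $M/3$ sensors having parameters $(R_i,H_i)$ for $i=1,2,3$. Keep the sum power $\gamma$ fixed. Let $\underline\kappa$ and $\overline\kappa$ be the lower and upper limits of $MD^*(\gamma)$ as $M\to\infty$. In this section constants depend only on $\sigma^2$.

\begin{theorem}
\label{thm_asym}
Fix $\sigma^2,\delta>0$. Consider inputs consisting of rational matrices $R_i,H_i$, $i=1,2,3$, of any dimension and within $\delta$ of $\sigma^2I$ and $I$ respectively, together with rationals $\gamma,\varepsilon>0$. No algorithm returns a number in $[\underline\kappa-\varepsilon,\overline\kappa+\varepsilon]$ on every such input.
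\end{theorem}

The proof rests on a first order formula for the constant.

\begin{lemma}
\label{lem_asym}
Let $K_1,K_2,K_3$ be symmetric, sufficiently close to $I/3$ in operator norm, and sum to $I$. Let $R_i=(3\rho K_i)^{-1}-I$ and $H_i=(I+\eta E_i)^{-1}$, with $E_i$ symmetric, $\|E_i\|\leq1$ and $0<\eta\leq1/4$. Let $\Psi_*$ be the infimum of (\ref{Psi}), summed over the three types, over all $d$ and $U$. Then
$$1+2\eta\Psi_*-c\eta^2\leq\rho\gamma\underline\kappa\leq\rho\gamma\overline\kappa\leq1+2\eta\Psi_*+\eta^2+\gamma .$$
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm_asym}]
We may assume that $\sigma^2$ is rational. Take $B$ from Lemma \ref{lem_matrix}, and use (\ref{embed}) with $2/3$ in place of $\gamma_0$. Put $K_3=I-W$, $E_3=0$ and $\gamma=\eta^2$.

If the machine halts then $\Psi_*=\psi$, so $\rho\gamma\overline\kappa\leq1+2\eta\psi+2\eta^2$ for every admissible $\eta$. Otherwise $\Psi_*>\psi$, and $\rho\gamma\underline\kappa$ exceeds this rational threshold for small $\eta$. Running the supposed algorithm over all rational $\eta$ and $\varepsilon$ would again enumerate the non-halting machines.
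\end{IEEEproof}

\section{Conclusion}
Near the symmetric Gaussian sensor network, block analog forwarding is exactly optimal for vector states. When the dimension is unrestricted, its optimal performance is uncomputable with two sensors, and so is the constant in the $1/M$ law with three sensor types. The closed form solutions known for scalar systems therefore have no general vector counterpart. The best approximation ratio achievable by an algorithm, and computability in fixed dimension, remain open.

\appendix

\subsection{Proof of Lemma \ref{lem_lin}}
Stack $y=(y_1,\dots,y_M)$ and $\alpha=[\alpha_1,\dots,\alpha_M]$. Let $\Sigma=\Cov y$, $\Sigma_i=\Cov y_i$, $\Pi=\diag(\Sigma_i)$ and $B_i=(H_iH_i^T)^{-1}$. Write $t=\E[x|y]=Ty$, so that $D(f)=\|x-t\|_2^2+\|t-\E[t|z]\|_2^2$. Evaluating at the symmetric network gives
$$\Cov t=t_0I+O(\delta),\qquad T\Pi T^T=\frac{t_0}{g_1}I+O(\delta),\qquad \Sigma\preceq(g_1+O(\delta))\Pi .$$
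Put $\beta_0=\lambda_0/g_1$ and $e_0=\sqrt{\beta_0t_0}$. Since $g_2<g_1$, we can fix constants $\beta,\mu$ with
\begin{equation}
\label{constants}
\beta_0<\beta<\lambda_0/g_2,\qquad \mu>e_0,\qquad \mu-e_0^2/\mu<\beta-\beta_0 .
\end{equation}

\emph{1) Reduction to a matrix problem.}
Let $N=I+\Cov(\sum_ir_i)$. By (\ref{hermite}), $\sum_ir_i$ is uncorrelated with $y$, and
\begin{equation}
\label{Nbound}
\tau(N-I)\leq(g_2+O(\delta))\nu(f).
\end{equation}
Let $\Sigma_*\preceq\Sigma_l$ be the error covariances of the optimal and the best linear estimates of $y$ from $z$. The Gaussian maximum entropy bound gives
$$\log\frac{\det\Sigma}{\det\Sigma_*}\leq2I(y;z)\leq\log\det(\alpha\Sigma\alpha^T+N)=\log\frac{\det\Sigma}{\det\Sigma_l}+\log\det N .$$
The corresponding error covariances for $t$ are $P_*=T\Sigma_*T^T$ and $P=T\Sigma_lT^T$. The latter depends only on $(\alpha,N)$, and we write it as $P(\alpha,N)$. Schur complements are monotone, so
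\begin{equation}
\label{detbound}
P_*\preceq P,\qquad \frac{\det P}{\det P_*}\leq\frac{\det\Sigma_l}{\det\Sigma_*}\leq\det N .
\end{equation}
Let $e_j^*\leq e_j$ be the ordered eigenvalues of $P_*$ and $P$. Since $e_j-e_j^*\leq e_j\log(e_j/e_j^*)$, we get $\Tr(P-P_*)\leq\|\Cov t\|\Tr(N-I)$. Together with $P(\alpha,I)\preceq P(\alpha,N)$, $\gamma(\alpha)\leq\gamma(f)$ and (\ref{Nbound}), this proves the second assertion of the lemma.

For the first assertion, define $\varphi(e)=\min_{0<\vartheta\leq1}(\vartheta e-\mu\log\vartheta)$, which equals $e$ when $e\leq\mu$. Taking $\vartheta=e_j^*/e_j$ and using (\ref{detbound}) gives $\Tr P_*\geq\Tr\varphi(P)-\mu\log\det N$. By (\ref{constants}) and (\ref{Nbound}), for small $\delta$ the nonlinear part of $\lambda\gamma(f)$ is at least $\beta\tau(N-I)+c\nu(f)$. Therefore
$$J_\lambda(f)\geq\|x-t\|_2^2+c\nu(f)+\mathcal{F}(\alpha,N)/p,$$
where
$$\mathcal{F}(\alpha,N)=\Tr\varphi(P(\alpha,N))-\mu\log\det N+\beta\Tr(N-I)+\lambda\sum_i\Tr(B_i\alpha_i\Sigma_i\alpha_i^T).$$
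The function $\mathcal{F}$ is continuous and coercive on the set of all pairs $(\alpha,N)$ with $N\succeq I$. From now on let $(\alpha,N)$ be a minimizer. We will show that $N=I$ and $P\preceq\mu I$. Then $\|x-t\|_2^2+\min\mathcal{F}/p$ is the cost of a linear code, and the lemma follows.

\emph{2) Stationarity.}
By Hadamard's inequality, $\Tr\varphi(P(\alpha,N))$ is the minimum of
\begin{equation}
\label{variational}
\Tr\Theta\big[(T-G\alpha)\Sigma(T-G\alpha)^T+GNG^T\big]-\mu\log\det\Theta
\end{equation}
over all $G$ and $0\prec\Theta\preceq I$. It is attained at the best linear estimator $G$ and at $\Theta=\min(I,\mu P^{-1})$, where the minimum is applied to eigenvalues. Substitute (\ref{variational}) in $\mathcal{F}$ and hold this $\Theta$ fixed. The triple $(\alpha,N,G)$ then minimizes the resulting expression.

Put $\hat G=\Theta^{1/2}G$ and $X=[X_1,\dots,X_M]=\Theta^{1/2}(T-G\alpha)\Sigma$. Minimizing over $G$, $\alpha$ and $N$ in turn gives
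\begin{equation}
\label{kkt}
\alpha X^T=N\hat G^T,\qquad \lambda B_i\alpha_i\Sigma_i=\hat G^TX_i,\qquad N=\max\big(I,\mu(\hat G^T\hat G+\beta I)^{-1}\big).
\end{equation}
The bracket in (\ref{variational}) equals $P\preceq\Cov t$, so $\hat G$ and $X$ are $O(1)$. By (\ref{kkt}), so are $\alpha$ and $N$. Since $\lambda B_i=\lambda_0I+O(\delta)$, setting $Z=X\Pi^{-1}X^T/\lambda_0$ we obtain
\begin{equation}
\label{approxkkt}
\lambda_0\alpha\Pi=\hat G^TX+O(\delta),\qquad N\hat G^T=\hat G^TZ+O(\delta),\qquad \lambda_0\alpha\Pi\alpha^T=\hat G^T\hat GN+O(\delta).
\end{equation}
Let $\bar n=\|N\|$, $e=\|P\|$ and $\zeta=\|Z\|$.

\emph{3) A lower bound on $\bar n$.}
We have $XT^T=\Theta^{1/2}P$ and $\Pi^{-1}\succeq T^T(T\Pi T^T)^{-1}T$. Hence $Z\succeq(1-O(\delta))\Theta P^2/e_0^2$, and so $\zeta\geq e\min(e,\mu)/e_0^2-O(\delta)$.

Let $v$ be a unit vector with $Zv=\zeta v$. We distinguish two cases, as in the analysis of low rank factorizations \cite{BM}. If $|\hat G^Tv|\geq\sqrt\delta$, the second relation in (\ref{approxkkt}) gives $\bar n\geq\zeta-O(\sqrt\delta)$.

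Otherwise, since $\hat G$ is square, some unit vector $u$ has $|\hat Gu|<\sqrt\delta$. The first relation in (\ref{approxkkt}) then gives $|\alpha^Tu|=O(\sqrt\delta)$. Put $b=\Pi^{-1}X^Tv/\lambda_0$, and replace $(\hat G,\alpha)$ by $(\hat G+svu^T,\alpha+sub^T)$. The coefficient of $s^2$ in the minimized expression must be nonnegative. With $\|\cdot\|_F$ the Frobenius norm, it equals
$$\|(vu^T\alpha+\hat Gub^T)\Sigma^{1/2}\|_F^2-2v^TXb+u^TNu+\lambda\sum_i(u^TB_iu)\,b_i^T\Sigma_ib_i=u^TNu-\zeta+O(\delta).$$
In both cases, therefore,
\begin{equation}
\label{nlower}
\bar n\geq e\min(e,\mu)/e_0^2-O(\sqrt\delta).
\end{equation}

\emph{4) An upper bound on $\bar n$.}
Suppose $\bar n>1$, and let $u$ be a unit vector with $Nu=\bar nu$. By (\ref{kkt}), $\hat G^T\hat Gu=(\mu/\bar n-\beta)u$. The third relation in (\ref{approxkkt}) gives
$$h\equiv u^T\alpha\Sigma\alpha^Tu/\bar n\leq(\mu/\bar n-\beta)/\beta_0+O(\delta).$$
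Write $\E[\alpha y|t]=F(\Cov t)^{-1/2}t$. The matrix $F$ is square and $FF^T\preceq\alpha\Sigma\alpha^T$. Removing the part of $\alpha y$ that is independent of $t$ can only reduce the linear estimation error, so
$$P\succeq(\Cov t)^{1/2}(I+F^TN^{-1}F)^{-1}(\Cov t)^{1/2}.$$
The least eigenvalue of $F^TN^{-1}F$ equals that of $N^{-1/2}FF^TN^{-1/2}$, which is at most $h$. Thus $e\geq(t_0-O(\delta))/(1+h)$. As $h=O(1)$, it follows that
\begin{equation}
\label{nupper}
\bar n>1\quad\Longrightarrow\quad \mu/\bar n\geq\beta-\beta_0+e_0^2/e-O(\delta).
\end{equation}

\emph{5) Conclusion.}
Let $\delta$ be small. If $e\geq\mu$, then (\ref{nlower}) gives both $\bar n>1$ and $\mu/\bar n\leq e_0^2/e+O(\sqrt\delta)$. This contradicts (\ref{nupper}), so $e<\mu$. If now $\bar n>1$, then (\ref{nupper}) gives $\mu-e_0^2/\mu\geq\beta-\beta_0-O(\delta)$, which contradicts (\ref{constants}). Hence $N=I$ and $P\preceq\mu I$.

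\subsection{Proof of Lemma \ref{lem_rigid}}
\emph{1) The network.}
Expanding (\ref{family}), with $K_2=W-K_1$, gives
\begin{align*}
\tilde Q&=\Omega Y^{-1}\Omega+\Omega K_2+K_1\Omega+K_{12}\\
&=\Omega Y^{-1}\Omega+I+W+\theta K_1-K_1YK_1-W^{-1}K_1-K_1W^{-1}.
\end{align*}
So $\tilde Q$ is symmetric. At $K_i=(\gamma_0/2)I$ one finds $K_{12}=a_0^2I$, $S_i=(a_0/\ell_0)I$, $\tilde Q=\ell_0^{-2}I$ and $L=\ell_0I$, which is the symmetric network. Products, inverses and square roots are Lipschitz in operator norm near positive multiples of $I$, uniformly in $m$. So the network is well defined and $O(\epsilon)$-close.

Let $\xi=L^{-1}x$. From (\ref{network}), $\E[\xi s_i^T]=S_i$ and $\E[s_1s_2^T]=S_1^T\tilde Q^{-1}S_2=K_{12}$. Consequently
\begin{equation}
\label{residual}
\E[(\xi-s_1-s_2)s_i^T]=W^{-1}K_i,\qquad i=1,2.
\end{equation}

\emph{2) Linear codes.}
Let $s=(s_1,s_2)$, $\Pi=\diag(K_1,K_2)$ and $I_*=[I,I]$. The matrix $V=W^{-1/2}I_*\Pi^{1/2}$ satisfies $VV^T=I$. Consider a linear code $z=\alpha s+n$ with estimate $\sqrt{\lambda_0}\,Gz$. Put
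$$b=\alpha\Pi^{1/2},\qquad \Delta=G\alpha-W^{1/2}I_*,\qquad \tilde\xi=W^{1/2}(\xi-I_*s).$$
The cost divided by $\lambda_0$ is $\|\tilde\xi-\Delta s\|_2^2+\|G\|_2^2+\|b\|_2^2$. By (\ref{residual}), $\E[\tilde\xi s^T]=V\Pi^{1/2}$. Also $\Delta\Pi^{1/2}=Gb-WV$. The cost divided by $\lambda_0$ therefore equals
\begin{equation}
\label{sos}
\|\tilde\xi\|_2^2+2\tau(W)+\|\Delta s\|_2^2+\|b-G^TV\|_2^2 .
\end{equation}
The first two terms do not depend on the code or on $d$. The last two vanish for $\alpha=UI_*$ and $G=W^{1/2}U^T$. Hence $J^*_{\lambda_0}=D_0+\lambda_0\tau(W)$.

Now suppose $J_{\lambda_0}(\alpha)=J^*_{\lambda_0}+\varepsilon^2$, and take the optimal $G$. Since $\Cov s\succeq c\Pi$, (\ref{sos}) shows that $\|b-G^TV\|_2$ and $\|Gb-WV\|_2$ are at most $c\varepsilon$. With $F=bV^T$, the same bound holds for $\|F-G^T\|_2$ and $\|GF-W\|_2$.

Put $F_\pm=(F\pm G^T)/2$. The symmetric part of $GF$ is $F_+^TF_+-F_-^TF_-$. So the matrices $\Lambda_1=(F_+^TF_+)^{1/2}$ and $\Lambda_2=(W+F_-^TF_-)^{1/2}$ satisfy $\|\Lambda_1^2-\Lambda_2^2\|_2\leq c\varepsilon$. Comparing matrix entries between eigenvectors of $\Lambda_1$ and of $\Lambda_2$ gives
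$$\|\Lambda_1-\Lambda_2\|_2\leq\|\Lambda_2^{-1}\|\,\|\Lambda_1^2-\Lambda_2^2\|_2\leq c\varepsilon .$$
By (\ref{sqrt}), $\|\Lambda_2-W^{1/2}\|_2\leq\|F_-\|_2\leq c\varepsilon$. Take a polar decomposition $F_+=U\Lambda_1$ with $U$ orthogonal. Then $\|G^T-UW^{1/2}\|_2\leq c\varepsilon$, and so
$$\sum_i\|\alpha_is_i-Us_i\|_2^2=\|b-UW^{1/2}V\|_2^2\leq c\varepsilon^2 .$$

\emph{3) General codes.}
By Lemma \ref{lem_lin}, both $\nu(f)$ and $J_{\lambda_0}(\alpha)-J_{\lambda_0}^*$ are at most $c\,(J_{\lambda_0}(f)-J^*_{\lambda_0})$. Apply part 2) to the linear part of $f$, and use the orthogonality in (\ref{decomp}).

\subsection{Proof of Lemma \ref{lem_matrix}}
Take the data of Theorem \ref{thm_mip}. Define
$$\pi_1=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad \pi_2=\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad \mathsf{J}=2(\pi_1\pi_2-\pi_2\pi_1)=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$
Label the $2d\times2d$ diagonal blocks of $U$ as $U_0$ and $U_s,U_{s,1},U_{s,2},U_{s,3}$, where $s$ ranges over $(\mathcal{Q}\times\mathcal{A})\cup\mathcal{P}$. This determines $k$. Let $B$ be the coefficient matrix of the equations
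\begin{gather}
\sum_a(U_0-U_{qa})=2U_0\quad(q\in\mathcal{Q}),\qquad U_s+U_{s'}-U_{(s,s')}=U_0\quad((s,s')\in\mathcal{P}),\label{rel1}\\
U_{s,j}=\pi_jU_s+(I-\pi_j)U_0\quad(j=1,2),\qquad U_{s,3}=\tfrac35\mathsf{J}U_s+\tfrac45U_0\qquad(\mbox{all }s).\label{rel2}
\end{gather}
The device of forcing self-adjointness by requiring a linear combination to be unitary also appears in \cite{MR}.

Suppose the machine halts, and take a strategy with loss zero. Replacing complex entries by real $2\times2$ blocks makes it real. For $(s,s')\in\mathcal{P}$ we have $P_sP_{s'}=0$, so $P_{(s,s')}=P_s+P_{s'}$ is a projection. Put $U_0=I$ and $U_s=I_2\otimes(I-2P_s)$. These matrices are orthogonal and satisfy (\ref{rel1}). The matrices defined by (\ref{rel2}) are orthogonal too, since $U_s$ commutes with $\pi_j$ and $\mathsf{J}U_s$ is antisymmetric. The resulting block diagonal $U$ has $\Phi(U)=0$.

Conversely, suppose $\Phi(U)\to0$ along a sequence, with $d$ varying. Write $\approx$ for equality up to $o(1)$ in $\|\cdot\|_2$. All matrices below are bounded in operator norm, so $\approx$ is preserved under products. The first term of (\ref{Phi}) makes the off-diagonal blocks of $U$ tend to zero. The diagonal blocks are thus approximately orthogonal, and they approximately satisfy (\ref{rel1}) and (\ref{rel2}).

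Let $V_s=U_sU_0^T$. For $j=1,2$, expanding $U_{s,j}U_{s,j}^T\approx I$ gives $\pi_jV_s(I-\pi_j)\approx0$. Since $\|\pi_jV_s\|_2^2-\|V_s\pi_j\|_2^2\to0$, we also have $(I-\pi_j)V_s\pi_j\approx0$. So $V_s$ approximately commutes with $\pi_1$ and $\pi_2$, and hence with $\mathsf{J}$. Expanding $U_{s,3}U_{s,3}^T\approx I$ gives $\mathsf{J}V_s\approx V_s^T\mathsf{J}$. Therefore $V_s\approx V_s^T$.

The symmetric matrices $P_s=I/2-(V_s+V_s^T)/4$ now satisfy $P_s^2\approx P_s$. By (\ref{rel1}), $\sum_aP_{qa}\approx I$ and $P_s+P_{s'}\approx P_{(s,s')}$. Square these relations, take traces, and use $\tau(P_sP_{s'})=\|P_sP_{s'}\|_2^2+o(1)$. This gives $P_{qa}P_{qa'}\approx0$ for $a\neq a'$, and $P_sP_{s'}\approx0$ for $(s,s')\in\mathcal{P}$.

It remains to round to exact projections, as in \cite[Lemma 3.5]{KPS}. Identify $\mathcal{A}$ with a set of integers and let $Y_q=\sum_aaP_{qa}$. Every fixed polynomial $\phi$ satisfies $\phi(Y_q)\approx\sum_a\phi(a)P_{qa}$. The choice $\phi(y)=\prod_a(y-a)$ shows that rounding the eigenvalues of $Y_q$ to $\mathcal{A}$ gives a matrix $Y_q'\approx Y_q$. The Lagrange interpolation polynomials then show that the spectral projections of $Y_q'$ are $\approx P_{qa}$. These projections form strategies whose loss tends to zero, so the machine halts.

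\subsection{Proof of Lemma \ref{lem_asym}}
For sensor $j$ of type $i$, let $s_j=\E[x|y_j]$ and $\Gamma_j=\Cov s_j=3\rho K_i$. Then $s_j$ is $\Gamma_jx$ plus independent noise of covariance $\Gamma_j-\Gamma_j^2$. Put $g=M\rho$, so that $\sum_j\Gamma_j=gI$. We take the $K_i$ close enough to $I/3$ that $\|\Gamma_j\|^2\leq\rho(1-c_0)$, where $c_0=(1-\rho)/2$. Equation (\ref{power}) holds with sums over all sensors.

\emph{1) Upper bound.}
Given $U$, take $f_j=\sqrt{\gamma'/g}\,Us_j$ with $\gamma'=\gamma/(1+2\eta\Psi(U)+\eta^2)$. By (\ref{power}) the power is at most $\gamma$. The estimate $U^Tz/\sqrt{g\gamma'}$ has error at most $1/g+1/(g\gamma')$. Multiply by $g\gamma$ and take the infimum over $U$.

\emph{2) Lower bound.}
Scaling up all signals cannot increase the error, so assume $\gamma(f)=\gamma$. Then $\gamma'\equiv\sum_j\|f_j\|_2^2\geq\gamma/2$. Write $f_j=\alpha_js_j+r_j$ as in (\ref{decomp}), and put $\nu=\nu(f)$ and $F=\sum_j\alpha_j\Gamma_j$. Expanding the squares gives
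$$\omega\equiv\sum_j\|(\alpha_j-F/g)s_j\|_2^2=\gamma'-\nu-\|F\|_2^2/g .$$
We have $\E[z|x]=Fx+\sum_j\E[r_j|x]$. By (\ref{hermite}) and the Cauchy-Schwarz inequality, the last sum is uncorrelated with $x$ and has squared norm at most $g(1-c_0)\nu$. The sensors are independent given $x$. Hence
$$\Cov z\succeq FF^T,\qquad \tau(\Cov z-FF^T)\leq g(1-c_0)\nu+\gamma'+1 .$$
Let $S=\Cov z/(g\gamma')$ and $h=(\gamma'+1)/(g\gamma')$. Then $h\to0$ as $M\to\infty$, uniformly over codes, and $\tau(S)\leq1-(\omega+c_0\nu)/\gamma'+h$. Define
$$\varepsilon^2=(\omega+\nu)/\gamma'+\|S^{1/2}-I\|_2^2+h .$$
The Gaussian rate distortion and capacity bounds give $-\log D(f)\leq2I(x;z)/p\leq\tau(\log\Cov z)$. Using $u-1-\log u\geq(\sqrt u-1)^2$, we find
\begin{equation}
\label{shannon}
\log(g\gamma'D(f))\geq-\tau(\log S)\geq1-\tau(S)+\|S^{1/2}-I\|_2^2\geq c_0\varepsilon^2-2h .
\end{equation}

Put $\hat F=F/\sqrt{g\gamma'}$, with polar decomposition $\hat F=(\hat F\hat F^T)^{1/2}U$. By (\ref{sqrt}), $\|S^{1/2}-(\hat F\hat F^T)^{1/2}\|_2\leq\varepsilon$, so $\|\hat F-U\|_2\leq2\varepsilon$. Now
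$$\frac{f_j}{\sqrt{\gamma'}}-\frac{Us_j}{\sqrt g}=\frac{r_j+(\alpha_j-F/g)s_j}{\sqrt{\gamma'}}+\frac{(\hat F-U)s_j}{\sqrt g}.$$
The families $(f_j/\sqrt{\gamma'})_j$ and $(Us_j/\sqrt g)_j$ are thus unit vectors at distance at most $3\varepsilon$. It follows that $q(f)/\gamma'\geq\Psi(U)-6\varepsilon$. By (\ref{power}), and since $\log(1+u)\geq u-u^2$ for $|u|\leq1/2$,
$$\log(\gamma/\gamma')\geq2\eta\Psi_*-12\eta\varepsilon-4\eta^2 .$$
Adding (\ref{shannon}) and minimizing over $\varepsilon$ gives $\log(g\gamma D(f))\geq2\eta\Psi_*-c\eta^2-2h$. This holds for every code and every block length. Letting $M\to\infty$ and using $e^u\geq1+u$ completes the proof.

\begin{thebibliography}{99}
\bibitem{GV} M. Gastpar and M. Vetterli, ``Source-channel communication in sensor networks,'' in \emph{Proc. IPSN}, 2003.
\bibitem{Gastpar} M. Gastpar, ``Uncoded transmission is exactly optimal for a simple Gaussian `sensor' network,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
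\bibitem{LT} A. Lapidoth and S. Tinguely, ``Sending a bivariate Gaussian over a Gaussian MAC,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{Tian} C. Tian, J. Chen, S. Diggavi, and S. Shamai, ``Matched multiuser Gaussian source-channel communications via uncoded schemes,'' arXiv:1502.05428.
\bibitem{Xiao} J.-J. Xiao, S. Cui, Z.-Q. Luo, and A. J. Goldsmith, ``Linear coherent decentralized estimation,'' \emph{IEEE Trans. Signal Process.}, vol. 56, 2008.
\bibitem{LDE} A. S. Leong, S. Dey, and J. S. Evans, ``State estimation over wireless channels using multiple sensors: Asymptotic behaviour and optimal power allocation,'' arXiv:0803.3850.
\bibitem{JCS} F. Jiang, J. Chen, and A. L. Swindlehurst, ``Optimal power allocation for parameter tracking in a distributed amplify-and-forward sensor network,'' arXiv:1309.3591.
\bibitem{LGZ} Z.-Q. Luo, G. B. Giannakis, and S. Zhang, ``Optimal linear decentralized estimation in a bandwidth constrained sensor network,'' in \emph{Proc. IEEE ISIT}, 2005.
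\bibitem{Li} C. T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, 2023.
\bibitem{GNC} ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.
\bibitem{JNVWY} Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, ``MIP$^*$=RE,'' arXiv:2001.04383.
\bibitem{GRV} M. Gastpar, B. Rimoldi, and M. Vetterli, ``To code, or not to code: Lossy source-channel communication revisited,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, 2003.
\bibitem{GJNS} W. Gangbo, D. Jekel, K. Nam, and D. Shlyakhtenko, ``Duality for optimal couplings in free probability,'' arXiv:2105.12351.
\bibitem{GH} I. Goldbring and B. Hart, ``The universal theory of the hyperfinite II$_1$ factor is not computable,'' arXiv:2006.05629.
\bibitem{BCV} L. Bowen, M. Chapman, and T. Vidick, ``The Aldous--Lyons conjecture II: Undecidability,'' arXiv:2501.00173.
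\bibitem{Schaefer} T. J. Schaefer, ``The complexity of satisfiability problems,'' in \emph{Proc. ACM STOC}, 1978.
\bibitem{BM} S. Burer and R. D. C. Monteiro, ``Local minima and convergence in low-rank semidefinite programming,'' \emph{Math. Program.}, vol. 103, 2005.
\bibitem{MR} M. Musat and M. R{\o}rdam, ``Non-closure of quantum correlation matrices and factorizable channels that require infinite dimensional ancilla,'' \emph{Commun. Math. Phys.}, vol. 375, 2020.
\bibitem{KPS} S.-J. Kim, V. Paulsen, and C. Schafhauser, ``A synchronous game for binary constraint systems,'' \emph{J. Math. Phys.}, vol. 59, 2018.
\end{thebibliography}

\end{document}
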